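\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\Cm}{\mathbf C}
\newcommand{\I}{\mathbf I}
\newcommand{\Pm}{\mathbf P}
\newcommand{\e}{\mathbf e}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\zero}{\mathbf 0}
\newcommand{\eb}{\varepsilon_{\mathrm{back}}}
\newcommand{\el}{\varepsilon_{\mathrm{low}}}

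\begin{document}

\title[A hierarchy of localization sets]{A hierarchy of localization sets for complementarity eigenvalues, with optimal error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
Let $\A,\B$ be arbitrary real $n\times n$ matrices. We construct localization sets $H_1\supseteq\dots\supseteq H_n$ for the complementarity eigenvalues of $(\A,\B)$. The set $H_m$ is built from row sums and principal submatrices of order $m$, and $H_n$ is the complementarity spectrum. This answers a question of Sasaki, Demassey and Sessa. Under their hypotheses, the nonnegative part of $H_2$ already lies in their tightest set. For symmetric pairs with at most $d\ge3$ nonzero off-diagonal positions per row, the points of $H_m$ have relative backward error $O(1/\log m)$, whatever $n$ is. If also $\B=\I$, the worst relative error on the smallest complementarity eigenvalue tends to $1-2\sqrt{d-1}/d$. No localization that reads $m$ rows at a time improves this rate or this constant.

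\noindent{\bf Keywords.} Complementarity problems; Gershgorin-type localization sets; sparse matrices; backward error.

\noindent{\bf 2020 Mathematics Subject Classification.} 90C33, 15A18, 15A42.\par}

\section{Introduction}

Let $\A,\B\in\R^{n\times n}$, with $n\ge2$. The \emph{eigenvalue complementarity problem} (EiCP) asks for a real number $\lambda$ and a vector $\x\ne\zero$ such that
\begin{equation}\label{eq:eicp}
\x\ge\zero,\qquad(\A-\lambda\B)\x\ge\zero,\qquad\x^\top(\A-\lambda\B)\x=0.
\end{equation}
These numbers $\lambda$ are the \emph{complementarity eigenvalues}, and they form the spectrum $\Pi=\Pi(\A,\B)$. The problem goes back to Seeger~\cite{Seeger} for $\B=\I$, and Queiroz et al.~\cite{QJH} studied it for symmetric pairs. One can find $\Pi$ by examining all the principal submatrices, but this takes exponential time. It is therefore useful to have cheaper sets that contain $\Pi$.

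He et al.~\cite{HLS} obtained such sets from row sums when $\B=\I$. Sasaki et al.~\cite{SDS} treated symmetric pairs with $\B$ positive definite and strictly diagonally dominant. They gave a one-row set $K_1$ and, for $\A$ copositive, a two-row set $K_2\subseteq K_1$. They showed that neither set is comparable with the interval $\Gamma$ spanned by the generalized eigenvalues. They also observed that their formula fails for three rows, and asked for a hierarchy of localization sets indexed by the size of the submatrices~\cite[Section~6]{SDS}. Later, Shao et al.~\cite{SZS} proposed localization sets for Pareto $Z$-eigenvalues of tensors. For matrices, these again rest on inequalities between two rows.

More is known for ordinary eigenvalues, where $K_1$ and $K_2$ correspond to the sets of Gershgorin and Brauer~\cite{Varga}. Closest to our purpose, Chandler-Wilde et al.~\cite{CCL,CL} enclose the spectrum of a band matrix in sets computed from $m$ consecutive block columns, which lie in turn in an $O(1/m)$-pseudospectrum. Wittig~\cite{Wittig} obtains related approximations on doubling metric spaces. These methods use singular values and do not account for the sign conditions in~\eqref{eq:eicp}.

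In this paper, we answer the question of~\cite{SDS} and determine how accurate an answer can be. Errors are measured relative to the largest off-diagonal absolute row sum.
\begin{enumerate}[(i)]
\item For every pair $(\A,\B)$ we define sets $\Pi=H_n\subseteq\dots\subseteq H_1$, where $H_m$ is computable in polynomial time for fixed $m$. No symmetry, definiteness, diagonal dominance or copositivity is required. Under the hypotheses of~\cite{SDS}, we have $\Pi\subseteq H_2\cap\R_+\subseteq K_2$.
\item Every point of $H_m$ is a complementarity eigenvalue of a nearby pair. The perturbation is $O(1/m)$ for band matrices and $O(1/\log m)$ for patterns of bounded degree, independently of $n$.
\item Let $\A$ be symmetric and $\B=\I$. Then $\min H_m$ approximates $\min\Pi$ within $O((\log m/m)^2)$ for band matrices, and within $1-2\sqrt{d-1}/d+o(1)$ for patterns of degree $d$. For $d=3$ this constant is about $0.057$, while the error of $K_2$ can approach $1$.
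\item For degree $d\ge3$, the rate in (ii) and the constant in (iii) are optimal among all methods that read $m$ rows at a time. Under the exponential time hypothesis, no algorithm of comparable cost has a better rate for $d\ge10$.
\end{enumerate}

After fixing the notation, we construct the sets in Section~\ref{sec:sets} and compare them with $K_1$ and $K_2$ in Section~\ref{sec:compare}. Sections~\ref{sec:back}, \ref{sec:gen} and~\ref{sec:opt} prove (ii), (iii) and (iv), respectively. Sections~\ref{sec:disc} and~\ref{sec:concl} describe the limits of the results and some open questions.

\section*{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\e$ for the all-ones vector and $\e_j$ for the $j$-th coordinate vector. The space of real symmetric matrices of order $n$ is $\mathbb S^n$. A matrix $\A\in\mathbb S^n$ is \emph{copositive} if $\x^\top\A\x\ge0$ for all $\x\ge\zero$. The matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum. As in~\cite{SDS}, we put
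\[
r_i^+(\A)=\sum_{j\ne i}\max\{a_{ij},0\},\qquad r_i^-(\A)=-\sum_{j\ne i}\min\{a_{ij},0\}.
\]
Thus $\B$ is \emph{strictly diagonally dominant} if $|b_{ii}|>r_i^+(\B)+r_i^-(\B)$ for all $i$. Given $\lambda\in\R$, we always write
\[
\Cm=(c_{ij}):=\A-\lambda\B,\qquad r(\lambda):=\max_{i\in[n]}\sum_{j\ne i}|c_{ij}|.
\]

\begin{definition}[Graph of a pair]
The graph $G$ of $(\A,\B)$ has vertex set $[n]$. Two indices $i\neq j$ are adjacent if one of $a_{ij},a_{ji},b_{ij},b_{ji}$ is nonzero. The distance from $p$ to $j$ in $G$ is $\ell_p(j)\in\{0,1,\dots,\infty\}$. We write $\ell(j)$ when $p$ is understood.
\end{definition}

\begin{definition}[Backward error]
For $\lambda\in\R$, let
\[
\delta(\lambda):=\inf\{\|\mathbf\Delta\|_\infty\mid\mathbf\Delta\in\R^{n\times n},\ \lambda\in\Pi(\A+\mathbf\Delta,\B)\}.
\]
\end{definition}

\begin{property}\label{pro:res}
For every $\lambda\in\R$,
\[
\delta(\lambda)=\min\{\|\Cm\y-\w\|_\infty\mid\y\ge\zero,\ \w\ge\zero,\ \y^\top\w=0,\ \|\y\|_\infty=1\}.
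\]
In particular, $\delta(\lambda)=0$ if and only if $\lambda\in\Pi$.
\end{property}

The minimum exists by compactness. If $\y$ is a normalized complementarity eigenvector of $(\A+\mathbf\Delta,\B)$ for $\lambda$, then $\w=(\Cm+\mathbf\Delta)\y$ gives a residual of at most $\|\mathbf\Delta\|_\infty$. Conversely, given $\y,\w$ and an index $p$ with $y_p=1$, take $\mathbf\Delta=(\w-\Cm\y)\e_p^\top$.

\section{Multi-row localization sets for EiCP solutions}\label{sec:sets}

The set $K_2$ comes from multiplying two inequalities, attached to the two largest components of an eigenvector. We also start from a largest component, but we then select rows by increasing distance from it, and use the size of the components only to break ties. The selected inequalities are kept as a system.

\begin{definition}\label{def:window}
Let $m\in[n]$. An \emph{$m$-window} is a triple $W=(S,p,q)$, with $S\subseteq[n]$, $|S|=m$ and $p,q\in S$, such that
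\[
\ell_p(i)\le\ell_p(q)\le\ell_p(j)\qquad\text{for all }i\in S,\ j\notin S.
\]
Its \emph{last layer} is $L=\{j\in[n]\mid\ell_p(j)=\ell_p(q)\}$. For $\x\in[0,1]^S$ and $j\notin S$, let $\bar x_j=x_q$ if $j\in L$, and $\bar x_j=1$ otherwise. For $i\in S$, let
\begin{align*}
w_i^+&:=\sum_{j\in S}c_{ij}x_j+\sum_{j\notin S}\max\{c_{ij},0\}\,\bar x_j,\\
w_i^-&:=\sum_{j\in S}c_{ij}x_j+\sum_{j\notin S}\min\{c_{ij},0\}\,\bar x_j.
\end{align*}
\end{definition}

Note that $q=p$ exactly when $m=1$. The quantities $w_i^\pm$ involve only the submatrix $\Cm_{SS}$ and four partial sums of row $i$.

\begin{definition}\label{def:H}
Let $\Lambda_W$ be the set of $\lambda\in\R$ for which some $\x\in[0,1]^S$ satisfies
\begin{subequations}\label{eq:sys}
\begin{gather}
x_p=1,\qquad x_i\ge x_q\quad\text{for }i\in S\cap L,\label{eq:sysa}\\
w_i^+\ge0,\qquad x_iw_i^-\le0\quad\text{for }i\in S.\label{eq:sysb}
\end{gather}
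\end{subequations}
The set $H_m=H_m(\A,\B)$ is the union of the $\Lambda_W$ over all $m$-windows $W$.
\end{definition}

\begin{theorem}[Multi-row localization]\label{thm:main}
Let $\A,\B\in\R^{n\times n}$. Then
\[
\Pi=H_n\subseteq H_{n-1}\subseteq\dots\subseteq H_2\subseteq H_1.
\]
Moreover, $H_m(\A+\mu\B,\B)=H_m(\A,\B)+\mu$ for all $\mu\in\R$ and $m\in[n]$.
\end{theorem}

\begin{proof}
If $S=[n]$, then $w_i^+=w_i^-=(\Cm\x)_i$, so \eqref{eq:sys} implies \eqref{eq:eicp}. Conversely, scale a solution of \eqref{eq:eicp} so that its largest component is $x_p=1$. Among the indices farthest from $p$, choose $q$ with $x_q$ smallest. Then \eqref{eq:sys} holds for the window $([n],p,q)$. Hence $H_n=\Pi$.

Now let $\x$ solve \eqref{eq:sys} for $\lambda$ and an $(m+1)$-window $(S,p,q)$, where $m\ge1$. Put $S'=S\setminus\{q\}$, which contains $p$. Among the indices of $S'$ farthest from $p$, choose $q'$ with $x_{q'}$ smallest. Then $(S',p,q')$ is an $m$-window, and the restriction of $\x$ to $S'$ satisfies \eqref{eq:sysa}. We mark the quantities of this window with a prime, and claim that
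\[
x_q\le\bar x'_q,\qquad\bar x_j\le\bar x'_j\quad\text{for }j\notin S.
\]
If $\ell(q')<\ell(q)$, all the right-hand sides equal $1$. If $\ell(q')=\ell(q)$, then $L'=L$ and the claim follows from $x_q\le x_{q'}$. Consequently $(w_i^+)'\ge w_i^+$ and $(w_i^-)'\le w_i^-$ for $i\in S'$. So \eqref{eq:sysb} is preserved, and $\lambda\in H_m$.

Finally, replacing $(\A,\lambda)$ by $(\A+\mu\B,\lambda+\mu)$ changes neither $G$ nor $\Cm$.
\end{proof}

\begin{proposition}[Computation]\label{prop:comp}
The set $H_m$ is a finite union of closed intervals, possibly unbounded or reduced to points. Membership of a given $\lambda$ in $\Lambda_W$ is decided by $2^{m-1}$ linear programs in $m-1$ unknowns. For fixed $m$ and rational data, the endpoints of $H_m$ are algebraic numbers of degree at most $m$, and $H_m$ is computable in polynomial time.
\end{proposition}

\begin{proof}
The conditions $x_iw_i^-\le0$ hold if and only if, for some $Z\subseteq S\setminus\{p\}$, we have $x_i=0$ on $Z$ and $w_i^-\le0$ on $S\setminus Z$. Once $Z$ is chosen, \eqref{eq:sys} and the bounds on $\x$ form a system of $O(m)$ linear inequalities in the unknowns $x_i$, $i\ne p$.

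The ratios $a_{ij}/b_{ij}$, for $i\in S$ and $b_{ij}\ne0$, cut $\R$ into at most $mn+1$ intervals. On each of them, the coefficients of the system are affine in $\lambda$. Its solution set is bounded, so it is nonempty if and only if it has a vertex. By Cramer's rule, this depends only on the signs of the minors of the augmented matrix, which are polynomials in $\lambda$ of degree at most $m$. Feasibility is therefore constant between consecutive real roots of the minors that are not identically zero. Also, $\Lambda_W$ is closed because $[0,1]^S$ is compact. There are at most $m^2\binom nm$ windows, and the roots can be isolated and the signs evaluated in polynomial time.
\end{proof}

If $G$ is connected and has maximum degree $d$, every window grows from $\{p\}$ by adding one neighbour at a time. There are then at most $m!\,d^{m-1}n$ windows, a number linear in $n$.

The next three sections use \eqref{eq:sys} through the following observation.

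\begin{lemma}\label{lem:complete}
Let $\x\in[0,1]^S$ solve \eqref{eq:sys}. For each $i\in S$ there is $\z^{(i)}\in[0,1]^n$, equal to $\x$ on $S$ and with $z_j^{(i)}\le\bar x_j$ for $j\notin S$, such that $u_i:=(\Cm\z^{(i)})_i$ satisfies $u_i\ge0$ and $x_iu_i=0$.
\end{lemma}

\begin{proof}
When each $z_j$, $j\notin S$, ranges over $[0,\bar x_j]$, the number $(\Cm\z)_i$ ranges over $[w_i^-,w_i^+]$. By \eqref{eq:sysb}, we can select the value $0$ if $x_i>0$, and the value $w_i^+\ge0$ if $x_i=0$.
\end{proof}

\section{Comparing with the one-row and two-row sets}\label{sec:compare}

We first recall the sets of~\cite[Theorems~2.2 and~2.7]{SDS}. With $a_i^\pm=a_{ii}\pm r_i^\pm(\A)$ and $b_i^\pm=b_{ii}\pm r_i^\pm(\B)$,
\[
K_1=\bigcup_{i\in[n]}\left[\min\Big\{\frac{a_i^-}{b_i^-},\frac{a_i^-}{b_i^+}\Big\},\ \max\Big\{\frac{a_i^+}{b_i^-},\frac{a_i^+}{b_i^+}\Big\}\right].
\]
Consider the affine functions of $\lambda$
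\[
X_i=b_{ii}\lambda-a_{ii},\qquad U_i=r_i^+(\A)+\lambda r_i^-(\B),\qquad V_i=r_i^-(\A)+\lambda r_i^+(\B),
\]
and let $P^{\rm up}_{ij}=X_iX_j-U_iU_j$ and $P^{\rm low}_{ij}=X_iX_j-V_iV_j$. Let $J_{ij}$ be the nonnegative part of the interval from the smallest root of $P^{\rm low}_{ij}$ to the largest root of $P^{\rm up}_{ij}$. Then $K_2=\bigcup_{i\ne j}J_{ij}$.

\begin{theorem}[$H_2$ refines $K_2$]\label{thm:compare}
Let $\A,\B\in\mathbb S^n$, with $\B$ positive definite and strictly diagonally dominant. Then $H_1\subseteq K_1$. If $\A$ is also copositive, then
\[
\Pi\subseteq H_m\cap\R_+\subseteq K_2\qquad\text{for }2\le m\le n.
\]
\end{theorem}

\begin{proof}
If $\lambda\in H_1$, Lemma~\ref{lem:complete} gives $p$ and $\z\in[0,1]^n$ with $z_p=1$ and $(\A\z)_p=\lambda(\B\z)_p$. Since $(\A\z)_p\in[a_p^-,a_p^+]$ and $(\B\z)_p\in[b_p^-,b_p^+]\subset(0,\infty)$, we get $\lambda\in K_1$.

Assume that $\A$ is copositive. Then $\Pi\subseteq\R_+$ by the last condition in \eqref{eq:eicp}. By Theorem~\ref{thm:main}, it remains to consider $\lambda\ge0$ in $\Lambda_W$, where $W=(\{p,q\},p,q)$ is a $2$-window. Put $t=x_q$. Every neighbour $j$ of $p$ lies in the last layer, so $z_j^{(p)}\le t$. As $\lambda\ge0$, we have $r_i^+(\Cm)\le U_i$ and $r_i^-(\Cm)\le V_i$. Lemma~\ref{lem:complete} thus gives
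\begin{equation}\label{eq:two}
-tV_p\le X_p\le tU_p,\qquad\text{and}\qquad-V_q\le tX_q\le U_q\quad\text{if }t>0.
\end{equation}
The quadratics $P^{\rm up}_{pq}$ and $P^{\rm low}_{pq}$ have positive leading coefficients, by diagonal dominance. Both are nonpositive at the nonnegative numbers $a_{pp}/b_{pp}$ and $a_{qq}/b_{qq}$. Hence $J_{pq}$ contains the segment between these two ratios.

If $\lambda$ exceeds both ratios, then $X_p,X_q>0$. So $t>0$, and multiplying the upper bounds in \eqref{eq:two} gives $P^{\rm up}_{pq}(\lambda)\le0$. If $\lambda$ is below both ratios, the lower bounds give $t>0$ and $P^{\rm low}_{pq}(\lambda)\le0$ in the same way. In every case $\lambda\in J_{pq}$.
\end{proof}

\begin{example}\label{ex:sds}
The pair of~\cite[Example~4.3]{SDS} is
\[
\A=\begin{pmatrix}14&1&1\\1&11&-2\\1&-2&13\end{pmatrix},\qquad
\B=\begin{pmatrix}6&0&0\\0&10&2\\0&2&10\end{pmatrix}.
\]
It has $\Pi\approx\{0.822,\,2.333,\,2.347,\,2.349,\,2.352\}$ and $K_2\approx[0.822,\,2.365]$. Since $H_2\subseteq K_1\subset(0,\infty)$, we may assume $\lambda>0$. For $(p,q)=(2,3)$ and $t=x_3\in[0,1]$, system \eqref{eq:sys} amounts to
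\begin{gather*}
(1+2\lambda)t\le11-10\lambda\le(2+2\lambda)t,\\
(13-10\lambda)t\le2+2\lambda\le(14-10\lambda)t.
\end{gather*}
Eliminating $t$ here and in the other five windows, we find
\begin{align*}
H_2&=\Big[\tfrac{31-\sqrt{127}}{24},\tfrac{8-\sqrt7}{6}\Big]\cup\Big\{\tfrac{11}{10},\tfrac{13}{10},\tfrac73\Big\}\cup\Big[\tfrac{37+3\sqrt{41}}{24},\tfrac{109+\sqrt{1081}}{60}\Big]\\
&\approx[0.822,\,0.892]\cup\{1.1,\,1.3,\,2.333\}\cup[2.342,\,2.365].
\end{align*}
The total length drops from about $1.54$ for $K_2$ to about $0.093$. This is the pair on which the three-row product formula fails in~\cite{SDS}, whereas $H_3=\Pi$.
\end{example}

\begin{proposition}[A family where every inclusion is strict]
Let $\A=n\I-\e\e^\top$ and $\B=\I$. Then $K_1=K_2=[0,n-1]$, and $H_m=[0,n-m]$ for all $m\in[n]$.
\end{proposition}

\begin{proof}
The matrix $\A$ is positive semidefinite, with $a_{ii}=r_i^-(\A)=n-1$ and $r_i^+(\A)=0$. This gives $K_1$ and $K_2$. In any $m$-window,
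\[
w_i^+=(n-\lambda)x_i-\sum_{j\in S}x_j,\qquad w_i^-=w_i^+-(n-m)x_q.
\]
Adding the inequalities $w_i^+\ge0$ gives $\lambda\le n-m$, and $w_p^-\le0$ gives $\lambda\ge0$. Conversely, $\x=\e$ solves \eqref{eq:sys} for every $\lambda\in[0,n-m]$.
\end{proof}

\section{Bounds on the backward error}\label{sec:back}

We now bound the backward error of the points of $H_m$ when $m$ is small compared with $n$. What matters is the number of complete layers that fit in a window.

\begin{definition}
Let $k\ge1$ be an integer. The level $m$ \emph{has depth $k$} if, for every $p\in[n]$, the ball $\{j\mid\ell_p(j)\le k-1\}$ has at most $m$ elements.
\end{definition}

In that case, every $m$-window $(S,p,q)$ contains the ball centred at $p$. Otherwise some $j\notin S$ would lie in the ball, and then so would all $m+1$ elements of $S\cup\{j\}$. Two cases are of particular interest.
\begin{itemize}
\item The pair has \emph{bandwidth} $\omega\ge1$, that is, $a_{ij}=b_{ij}=0$ for $|i-j|>\omega$. Then the level $m$ has depth $\lceil m/(2\omega)\rceil$.
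\item The graph $G$ has maximum degree at most $d$, with $d\ge3$. Then the level $m$ has depth
\[
k_d(m):=\max\{k\mid N_d(k)\le m\},\quad\text{where }N_d(k):=1+d\sum_{h=0}^{k-2}(d-1)^h.
\]
Since $(d-1)^{k-1}\le N_d(k)\le3(d-1)^{k-1}$, we have $k_d(m)=\log_{d-1}m+O(1)$.
\end{itemize}

\begin{theorem}[Two-sided localization]\label{thm:back}
Let $\A,\B\in\R^{n\times n}$, and assume that the level $m$ has depth $k$. Then
\[
\{\lambda\mid\delta(\lambda)=0\}\subseteq H_m\subseteq\{\lambda\mid\delta(\lambda)\le r(\lambda)/k\}.
\]
\end{theorem}

The proof uses a slowly varying cutoff, a device familiar from the theory of band operators~\cite{CCL,LS}. It suits the EiCP because a nonnegative cutoff preserves both the signs and the complementarity.

\begin{proof}
The first inclusion follows from Property~\ref{pro:res} and Theorem~\ref{thm:main}. For the second, let $\x$ solve \eqref{eq:sys} for $\lambda$ and an $m$-window $(S,p,q)$, and take $\z^{(i)},u_i$ from Lemma~\ref{lem:complete}. For $i\notin S$, let $\z^{(i)}$ be $\x$ extended by zeros. The numbers $\varphi_i=\max\{0,1-\ell(i)/k\}$ vanish outside $S$. Put $y_i=\varphi_ix_i$ and $w_i=\varphi_iu_i$ for $i\in S$, and $y_i=w_i=0$ otherwise. Then $\y,\w\ge\zero$, $\y^\top\w=0$ and $\|\y\|_\infty=y_p=1$. Since $y_j=\varphi_jz_j^{(i)}$ for all $i$ and $j$,
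\begin{equation}\label{eq:comm}
(\Cm\y-\w)_i=\sum_{j\ne i}c_{ij}(\varphi_j-\varphi_i)z_j^{(i)}\qquad\text{for }i\in[n].
\end{equation}
If $c_{ij}\ne0$, then $|\varphi_j-\varphi_i|\le1/k$. So $\|\Cm\y-\w\|_\infty\le r(\lambda)/k$, and Property~\ref{pro:res} applies.
\end{proof}

\section{Comparison with the generalized spectrum}\label{sec:gen}

In this section $\A,\B\in\mathbb S^n$, and $\B$ is positive definite with smallest eigenvalue $\beta$. Let $[\lambda_-,\lambda_+]$ be the range of the Rayleigh quotient $\y^\top\A\y/\y^\top\B\y$ over the nonzero vectors $\y\ge\zero$. Its range over all nonzero vectors is the interval $\Gamma$ between the extreme generalized eigenvalues. Every $\lambda\in\Pi$ is the quotient of its eigenvector, and the optimality conditions at a nonnegative minimizer are precisely \eqref{eq:eicp} (see~\cite{QJH}). Therefore
\[
\Pi\subseteq[\lambda_-,\lambda_+]\subseteq\Gamma,\qquad\lambda_-=\min\Pi.
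\]
We show that $H_m$ exceeds even the smaller of these two intervals by a controlled amount.

\begin{theorem}[Distance to the Rayleigh interval]\label{thm:forward}
Assume that the level $m$ has depth $k\ge2$, and let
\[
\alpha:=\frac{\log(mk^2)}{2(k-1)},\qquad\eta:=1-\frac1{\cosh\alpha}+\frac1{k^2}.
\]
Then $\operatorname{dist}(\lambda,[\lambda_-,\lambda_+])\le\eta\,r(\lambda)/\beta$ for every $\lambda\in H_m$.
\end{theorem}

The proof combines the ground state transform with an exponential weight, as in Shnol-type theorems on graphs~\cite{HK}. A constant of the form $1-1/\cosh\alpha$ appears in Fujiwara's bound for normalized graph Laplacians~\cite{Fujiwara}, which corresponds to a constant vector $\x$. To keep this constant for arbitrary diagonal entries and signs, we raise $\x$ to the power $\cosh\alpha$. The following lemma explains this choice.

\begin{lemma}\label{lem:edge}
Let $\alpha>0$ and $s=\cosh\alpha$. For $i=1,2$, let $x_i>0$ and $y_i=x_i^se^{-\alpha\ell_i}$, where $|\ell_1-\ell_2|\le1$. Then
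\[
0\le y_1^2\frac{x_2}{x_1}+y_2^2\frac{x_1}{x_2}-2y_1y_2\le\Big(1-\frac1s\Big)(y_1^2+y_2^2).
\]
\end{lemma}

\begin{proof}
Put $\xi=\log(x_2/x_1)$ and $\zeta=\log(y_2/y_1)$. The middle expression equals $2y_1y_2(\cosh(\zeta-\xi)-1)$, which is nonnegative. From $\zeta=s\xi+\alpha(\ell_1-\ell_2)$ we get
\[
\zeta-\xi=\Big(1-\frac1s\Big)\zeta+\frac1s\,\alpha(\ell_1-\ell_2).
\]
By convexity, $\cosh(\zeta-\xi)\le(1-1/s)\cosh\zeta+(\cosh\alpha)/s$, and the last term is $1$. It remains to note that $2y_1y_2\cosh\zeta=y_1^2+y_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Let $\x$ solve \eqref{eq:sys} for $\lambda$ and an $m$-window $(S,p,q)$. Put $s=\cosh\alpha$ and $T=\{i\in S\mid\ell(i)\le k-1,\ x_i>0\}$. Define $y_i=x_i^se^{-\alpha\ell(i)}$ for $i\in T$, and $y_i=0$ otherwise. Then $\|\y\|_2\ge y_p=1$.

For $i\in T$, Lemma~\ref{lem:complete} gives $u_i=0$. Since $S$ contains every $j$ with $\ell(j)\le k-1$, this reads
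\[
\sum_{j\in T}c_{ij}x_j=-\sum_{j:\ \ell(j)\ge k}c_{ij}z_j^{(i)}.
\]
The right-hand side vanishes unless $\ell(i)=k-1$, and its absolute value is at most $r(\lambda)$. We multiply by $y_i^2/x_i=x_i^{2s-1}e^{-2\alpha\ell(i)}\le e^{-2\alpha\ell(i)}$ and sum over $i\in T$. This shows that
\[
Q:=\sum_{i,j\in T}c_{ij}\,y_i^2\frac{x_j}{x_i}\quad\text{satisfies}\quad|Q|\le m\,e^{-2\alpha(k-1)}r(\lambda)=\frac{r(\lambda)}{k^2}.
\]
As $\Cm$ is symmetric,
\[
Q-\y^\top\Cm\y=\sum_{i,j\in T,\ i<j}c_{ij}\Big(y_i^2\frac{x_j}{x_i}+y_j^2\frac{x_i}{x_j}-2y_iy_j\Big).
\]
Lemma~\ref{lem:edge} applies to each term with $c_{ij}\ne0$, so
\[
|Q-\y^\top\Cm\y|\le\Big(1-\frac1s\Big)\sum_{i<j}|c_{ij}|(y_i^2+y_j^2)\le\Big(1-\frac1s\Big)r(\lambda)\|\y\|_2^2.
\]
Hence $|\y^\top\A\y-\lambda\,\y^\top\B\y|\le\eta\,r(\lambda)\|\y\|_2^2$. We conclude by dividing by $\y^\top\B\y\ge\beta\|\y\|_2^2$.
\end{proof}

\begin{corollary}[Multi-row bounds]\label{cor:bounds}
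In the setting of Theorem~\ref{thm:forward}, let $r_\B=\max_i\sum_{j\ne i}|b_{ij}|$ and assume that $\eta r_\B<\beta$. Then $H_m$ is compact, and
\[
0\le\min\Pi-\min H_m\le\frac{\eta\,r(\lambda_-)}{\beta-\eta r_\B},\qquad\max H_m\le\lambda_++\frac{\eta\,r(\lambda_+)}{\beta-\eta r_\B}.
\]
For bandwidth $\omega$ and $m>2\omega$, one can take $\eta=O((\omega\log m/m)^2)$. For maximum degree $d\ge3$ and $k=k_d(m)$, one has $\eta\to1-2\sqrt{d-1}/d$ as $m\to\infty$.
\end{corollary}

\begin{proof}
Insert $r(\lambda)\le r(\lambda_\pm)+r_\B|\lambda-\lambda_\pm|$ in Theorem~\ref{thm:forward}. For $k=\lceil m/(2\omega)\rceil$, we have $2\le k\le m$, so $\alpha\le3(\log m)/k$, and we use $1-1/\cosh\alpha\le\alpha^2/2$. For $k=k_d(m)$, we have $\alpha\to\frac12\log(d-1)$.
\end{proof}

In particular, for a band pair, $H_m$ is bounded from a level that depends only on $\omega$ and $r_\B/\beta$, whether or not $\B$ is diagonally dominant.

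\section{Optimality of the localization sets}\label{sec:opt}

We now show that no other way of combining $m$ rows gives essentially better guarantees. We allow any method that sees all groups of $m$ complete rows, up to a renumbering of the indices.

\begin{definition}
Two symmetric pairs $(\A,\B)$ and $(\A',\B')$ of the same order $n\ge m$ are \emph{$m$-equivalent} if the following holds, and also holds with the two pairs exchanged. For each $S\subseteq[n]$ with $|S|=m$, some permutation $\sigma$ of $[n]$ satisfies
\[
a'_{\sigma(i)\sigma(j)}=a_{ij},\qquad b'_{\sigma(i)\sigma(j)}=b_{ij}\qquad\text{for all }i\in S,\ j\in[n].
\]
An \emph{$m$-row rule} on a class of symmetric pairs assigns a set $K(\A,\B)\supseteq\Pi(\A,\B)$ to each pair of order at least $m$, and assigns the same set to $m$-equivalent pairs.
\end{definition}

The sets $K_1$ and $K_2$ are one-row and two-row rules. The set $H_m$ is an $m$-row rule. Indeed, in a window $(S,p,q)$, every index closer to $p$ than $q$ lies in $S$. So the rows in $S$ determine the layers up to and including $L$, hence both the window condition and the set $\Lambda_W$.

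Let $\mathcal C_d$ be the class of pairs $(\A,\I)$, of any order, such that $\A$ is symmetric positive semidefinite, $G$ has maximum degree at most $d$, and $\sum_{j\ne i}|a_{ij}|\le1$ for all $i$. These pairs satisfy all the hypotheses of~\cite{SDS}. The worst errors of a rule $K$ on this class are
\[
\eb(K):=\sup_{\mathcal C_d}\ \sup_{\lambda\in K(\A,\I)}\delta(\lambda),\qquad
\el(K):=\sup_{\mathcal C_d}\big(\min\Pi(\A,\I)-\inf K(\A,\I)\big).
\]

\begin{theorem}[Limits of $m$-row rules]\label{thm:lower}
Let $d\ge3$ and $m\le N_d(k)$. Every $m$-row rule $K$ on $\mathcal C_d$ satisfies
\[
\eb(K)\ge\frac{d-2}{d\,k},\qquad\el(K)\ge1-\frac{2\sqrt{d-1}}d.
\]
\end{theorem}

We use graphs of large girth, as is customary in lower bounds for local algorithms~\cite{Linial}. By a theorem of Erd\H os and Sachs~\cite{ES}, there is a finite simple $d$-regular graph with no cycle of length at most $m$. Let $[\nu]$ be its vertex set, so that $\nu>m$, and let $\Pm$ be its adjacency matrix divided by $d$. Fix $\varepsilon\in(0,1)$. For $S\subset[\nu]$ with $|S|=m$, define
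\[
\A_S:=\I-\Pm+\frac2\varepsilon\sum_{j\notin S}\e_j\e_j^\top.
\]
Let $\A'$ be the block diagonal matrix with $m+1$ copies of $\A_S$ for each such $S$. Then $(\A',\I)\in\mathcal C_d$. The number $\rho:=2\sqrt{d-1}/d$ below is the spectral radius of the random walk on the $d$-regular tree~\cite{Kesten}.

\begin{lemma}\label{lem:far}
Let $d\ge3$ and $m\le N_d(k)$. Then
\begin{enumerate}[(a)]
\item every ordinary eigenvalue of $\A'$ is at least $1-\rho-\varepsilon$;
\item the pair $(\A',\I)$ has $\delta(0)\ge(1-\varepsilon)(d-2)/(dk)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $S$ induces a forest. Root each of its trees at a vertex of degree at most one, so that every vertex has at most $d-1$ children. For a parent $i$ and a child $j$, we have $2y_iy_j\le y_i^2/\sqrt{d-1}+\sqrt{d-1}\,y_j^2$. Summing over the edges gives $\y_S^\top\Pm_{SS}\y_S\le\rho\|\y_S\|_2^2$. Let $R=[\nu]\setminus S$. Since $\|\Pm\|_2\le1$, every $\y\in\R^\nu$ satisfies
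\begin{align*}
\y^\top\A_S\y&\ge(1-\rho)\|\y_S\|_2^2-2\|\y_S\|_2\|\y_R\|_2+\tfrac2\varepsilon\|\y_R\|_2^2\\
&\ge(1-\rho-\varepsilon)\|\y_S\|_2^2+\tfrac1\varepsilon\|\y_R\|_2^2\ \ge\ (1-\rho-\varepsilon)\|\y\|_2^2.
\end{align*}

(b) Write $\delta=\delta(0)$. We may assume $\delta\le1$. Take a minimizer $(\y,\w)$ in Property~\ref{pro:res}, and restrict it to a block $\A_S$ that contains an index $p$ with $y_p=1$. Then $(\A_S\y)_i\le\delta$ for all $i$. Indeed, $w_i=0$ if $y_i>0$, and $(\A_S\y)_i=-(\Pm\y)_i\le0$ if $y_i=0$. For $i\notin S$, this gives $(1+2/\varepsilon)y_i\le2$, so $y_i\le\varepsilon$. Hence $p\in S$, and the vector with components $v_i=\max\{y_i-\varepsilon,0\}$ is supported in $S$. It satisfies
\[
((\I-\Pm)\mathbf v)_i\le\delta\qquad\text{for }i\in S.
\]

Consider the tree containing $p$ in the forest induced by $S$. Put $g_j=(d-1)^{1-h}/(d-2)$ if $j$ is at distance $h$ from $p$ in this tree, and $g_j=0$ outside the tree. The vertex $p$ has at most $d$ neighbours at distance $1$, so $((\I-\Pm)\mathbf g)_p\ge1$. A vertex $j$ at distance $h\ge1$ has one neighbour at distance $h-1$ and at most $d-1$ at distance $h+1$, so $((\I-\Pm)\mathbf g)_j\ge0$. On the rest of $S$, $(\I-\Pm)\mathbf g$ vanishes. Therefore
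\[
1-\varepsilon=v_p\le\mathbf v^\top(\I-\Pm)\mathbf g=\mathbf g^\top(\I-\Pm)\mathbf v\le\delta\sum_jg_j.
\]
The tree has at most $N_d(k)$ vertices, and at most $d(d-1)^{h-1}$ of them are at distance $h\ge1$. Since $g_j$ decreases with the distance, $\sum_jg_j$ is at most the sum over $k$ full layers $h=0,\dots,k-1$. Each of these contributes at most $d/(d-2)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Mark one block $\A_{S_0}$ of $\A'$, and let $\A$ be obtained by replacing this block with $\I-\Pm$. Then $(\A,\I)\in\mathcal C_d$. The indicator vector of the marked block lies in the kernel of $\A$, so $0\in\Pi(\A,\I)$.

We check that the two pairs are $m$-equivalent. Select $m$ rows of $\A$. If none is in the marked block, the identity permutation works. Otherwise, choose $S\subset[\nu]$ with $|S|=m$ containing the positions of the selected rows of the marked block. In these positions, $\I-\Pm$ and $\A_S$ have the same rows. At most $m-1$ selected rows lie elsewhere, so some unmarked copy of $\A_S$ contains none of them. Let $\sigma$ exchange this copy with the marked block. For $m$ rows of $\A'$, argue in the same way with $S=S_0$.

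It follows that $0\in K(\A,\I)=K(\A',\I)$. Now apply Lemma~\ref{lem:far}, noting that (a) gives $\min\Pi(\A',\I)\ge1-\rho-\varepsilon$, and let $\varepsilon\to0$.
\end{proof}

Together with Theorem~\ref{thm:back} and Corollary~\ref{cor:bounds}, this yields the following.

\begin{corollary}[Optimality of $H_m$]\label{cor:opt}
Let $d\ge3$, and let $K$ range over the $m$-row rules on $\mathcal C_d$. Then
\[
\frac{d-2}{d}\cdot\frac1{k_d(m)+1}\le\inf_K\eb(K)\le\eb(H_m)\le\frac1{k_d(m)},
\]
\[
\lim_{m\to\infty}\ \inf_K\el(K)=\lim_{m\to\infty}\el(H_m)=1-\frac{2\sqrt{d-1}}d.
\]
\end{corollary}

\begin{remark}
Taking $m=N_d(k)$ and letting $d\to\infty$ shows that, for each $k$, the factor $1/k$ in Theorem~\ref{thm:back} cannot be lowered. For comparison, $\el(K_2)\ge1$ already on tridiagonal matrices. Indeed, take the matrix with diagonal $(\kappa,1,\kappa,1,\kappa)$, $\kappa\ge1$, and entries $-1/2$ next to the diagonal. Then $0\in J_{24}\subseteq K_2$, while $\min\Pi\to1$ as $\kappa\to\infty$.
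\end{remark}

A general algorithm need not be an $m$-row rule. The next result shows that the logarithmic rate is nevertheless hard to avoid. Encoding Boolean choices by complementarity is classical~\cite{Chung}. The point here is the size of the gap.

\begin{theorem}[Hardness at logarithmic accuracy]\label{thm:np}
Given a rational pair $(\A,\I)\in\mathcal C_{10}$ of order $n$ and a rational number $\lambda$, it is NP-hard to distinguish $\lambda\in\Pi$ from $\delta(\lambda)>1/(160\log_2n)$.
\end{theorem}

\begin{proof}
Satisfiability is NP-complete for formulas with at most three distinct variables per clause and at most three occurrences of each variable~\cite{Tovey}. Take such a formula with $N\ge2$ variables. To the variable $h$ we attach three unknowns $t_h,v_h^+,v_h^-$, the last two standing for its two literals. Consider the inequalities
\[
\pm(t_h-t_{\lfloor h/2\rfloor})\ge0\quad(2\le h\le N),\qquad t_h-v_h^+-v_h^-\ge0\quad(h\in[N]).
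\]
For each clause, require also that the unknowns of its literals add up to at least $t_h$, where $h$ is its first variable. Write the whole system as $\mathbf F\y'\ge\zero$, with $\y'\in\R^{3N}$. The matrix $\mathbf F$ has entries in $\{0,\pm1\}$, with at most $4$ nonzeros per row and $10$ per column. Let $\mathbf J$ be the symmetric matrix with entry $1$ in the positions $(v_h^+,v_h^-)$ and $(v_h^-,v_h^+)$, and zeros elsewhere. Put
\[
\varepsilon=\frac1{16\lceil\log_2N\rceil},\qquad\kappa=\frac5\varepsilon,\qquad
\mathbf M=\begin{pmatrix}\mathbf J&\mathbf F^\top\\\mathbf F&-\kappa\I\end{pmatrix},
\]
and let $\lambda=1+\kappa/10$ and $\A=\mathbf M/10+\lambda\I$. The rows of $\mathbf M$ indexed by $v_h^\pm$ have at most $5$ off-diagonal nonzeros, and all rows have at most $10$. So $\A$ is diagonally dominant with positive diagonal, and $(\A,\I)\in\mathcal C_{10}$.

If the formula is satisfiable, let $t_h=1$ and let $v_h^\pm\in\{0,1\}$ be the truth values of the literals. Then $\y=(\y',\zero)$ satisfies $\mathbf M\y\ge\zero$ and $\y^\top\mathbf M\y=0$, so $\lambda\in\Pi$.

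Conversely, assume $\delta(\lambda)\le1/(160\log_2n)$. As $n\ge3N$, this is at most $\varepsilon/10$. Take $\y=(\y',\y'')$ and $\w$ as in Property~\ref{pro:res}, so that $\|\mathbf M\y-\w\|_\infty\le\varepsilon$. The second block row gives $\mathbf F\y'-\kappa\y''\ge-\varepsilon\e$. Hence $\mathbf F\y'\ge-\varepsilon\e$ and $\|\y''\|_\infty\le5/\kappa=\varepsilon$. So some component of $\y'$ equals $1$, and some $t_h$ is at least $1-\varepsilon$.

The edges $\{h,\lfloor h/2\rfloor\}$ form a tree of diameter at most $2\log_2N$, and $t_h$ changes by at most $\varepsilon$ along each edge. Thus, in every clause, the unknowns of the literals add up to at least $1-(2\log_2N+2)\varepsilon\ge3/4$, and one of them is at least $1/4$.

If $v_h^+\ge1/4$, the corresponding component of $\w$ is zero. The corresponding row of $\mathbf M$ has a single negative entry, equal to $-1$, and it multiplies a component of $\y''$. This gives $v_h^-\le2\varepsilon<1/4$. So the literals whose unknowns are at least $1/4$ can all be made true together, and the formula is satisfiable.
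\end{proof}

\begin{corollary}\label{cor:eth}
Let $K^{(m)}\supseteq\Pi$, $m\ge1$, be any localization sets on $\mathcal C_{10}$. Assume that one algorithm decides $\lambda\in K^{(m)}$ in time $\tau^{m^{O(1)}}$, where $\tau$ is the input length. If $\eb(K^{(m)})=o(1/\log m)$, then every problem in NP is solvable in time $2^{O(\tau^\gamma)}$ for every $\gamma>0$, contrary to the exponential time hypothesis~\cite{IP}.
\end{corollary}

\begin{proof}
Fix $\theta\in(0,1)$ and take $m=\lceil n^\theta\rceil$. For large $n$, we have $\eb(K^{(m)})\le1/(160\log_2n)$, so the membership test solves the problem of Theorem~\ref{thm:np}. Its running time is $\tau^{n^{O(\theta)}}$, and $\theta$ can be taken arbitrarily small.
\end{proof}

By Proposition~\ref{prop:comp} and Theorem~\ref{thm:back}, the sets $H_m$ meet this time bound with $\eb(H_m)=O(1/\log m)$.

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:main} and~\ref{thm:compare} need no sparsity, but the rates do. This is unavoidable. For fixed $m$ and $d\to\infty$, the two lower bounds of Theorem~\ref{thm:lower}, with $k=2$, tend to $1/2$ and $1$.

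Small entries can still be ignored. The proof of the inclusions in Theorem~\ref{thm:main} remains valid if the windows are defined by any graph $G_0$ on $[n]$. If the level $m$ has depth $k$ in $G_0$, then \eqref{eq:comm} gives
\[
\delta(\lambda)\le\frac{r(\lambda)}k+\max_{i\in[n]}\ \sum_{j\ne i,\ \{i,j\}\notin G_0}|c_{ij}|
\]
on the resulting set. This covers dense matrices whose entries decay away from the diagonal.

Theorem~\ref{thm:back} does not bound the distance from a point of $H_m$ to $\Pi$. Complementarity eigenvalues can disappear under arbitrarily small perturbations. For example, with $\B=\I$, the matrix $\left(\begin{smallmatrix}0&-t\\-t&1\end{smallmatrix}\right)$ has $\Pi=\{0,1\}$ for $t=0$, and a single negative complementarity eigenvalue for $t>0$. The perturbation in Theorem~\ref{thm:back} is also not symmetric in general. Lemma~\ref{lem:far}(a) and the proof of Theorem~\ref{thm:lower} show that, if only symmetric perturbations were allowed, no $m$-row rule on $\mathcal C_d$ would have backward error below $1-2\sqrt{d-1}/d$.

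\section{Conclusions}\label{sec:concl}

We constructed a hierarchy of localization sets that applies to every EiCP, refines the two-row set of~\cite{SDS}, and ends at the complementarity spectrum. For sparse pairs its error bounds do not depend on the dimension. Among $m$-row rules, it has the optimal order of backward error and the optimal limiting error on the smallest complementarity eigenvalue.

Two questions remain open. The first is the exact asymptotic constant of the backward error for a fixed degree $d$, which Corollary~\ref{cor:opt} determines only up to the factor $d/(d-2)$. The second is whether similar error bounds hold for tensor problems, where the local systems are no longer linear.

\end{document}
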